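# Integrality gaps and approximation limits for memoryless POMDP policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Parmentier compute optimal memoryless policies for a partially observable Markov decision process (POMDP) with a mixed integer program, which they strengthen by valid inequalities. We ask how much any further strengthening can achieve. We assume nonnegative rewards and a horizon $T$, and measure worst-case ratios in terms of the number $n$ of states.

The valid inequalities reduce the worst-case integrality gap from about $n^T$ to about $n^{\lfloor T/2\rfloor}$. No bound that remains valid for history-dependent policies has a smaller exponent. We introduce a tractable bound based on entropy whose gap is at most $(n+1)^{T/3}$.

Our main result limits further progress. Under the randomized exponential time hypothesis, for every fixed $T\ge2$, no polynomial-time algorithm achieves a ratio $n^{\lambda_T-\varepsilon}$, where $\lambda_T>(T-1)/4$ is explicit. The same exponent is an unconditional lower bound for every fixed level of the Sherali–Adams hierarchy. For two periods we have $\lambda_2=1/3$, and we give a matching randomized $O(n^{1/3})$-approximation. For $T\ge3$, the exact exponent remains open.

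## 1 Introduction

A maintenance planner who sees only noisy sensor readings faces a POMDP. A simple way to act is to base each decision on the date and the latest reading. Such a policy is called *memoryless*. It is easy to store and to apply, but finding the best one is NP-hard (Littman, 1994).

Cohen and Parmentier (2020) formulate this problem as a mixed integer linear program (MILP), and use it as the building block of their algorithms for weakly coupled POMDPs. They strengthen its linear relaxation with inequalities expressing a conditional independence. On their random instances, these inequalities divide the integrality gap by a factor of roughly three or four. The strengthened relaxation also bounds the value of history-dependent policies. This raises two questions. What do the inequalities achieve in the worst case? How much could better inequalities, or a different algorithm, achieve?

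Related inequalities are developed by Parmentier et al. (2019) and Cohen and Parmentier (2022). They correspond to revealing the state with a delay of one period, as in the fast informed bound of Hauskrecht (2000). Krale et al. (2025) obtain tighter bounds with a longer delay. On the negative side, Lusena et al. (2001) exclude constant-factor approximations unless P = NP. Mauá et al. (2012) prove inapproximability for limited memory influence diagrams whose variables have unbounded cardinality. These results do not determine how the best ratio depends on the number of states.

The two-period problem is a two-variable constraint satisfaction problem. For such problems, Charikar et al. (2011) give a cube-root approximation in the number of variables times the number of labels, which here means observations times actions. Dinur and Manurangsi (2018) prove that, under the exponential time hypothesis, a ratio almost linear in the number of variables is unavoidable. Their theorem is the closest predecessor of our lower bound. It does not limit the information that must pass from one decision to the next, which is what the number of states measures.

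Throughout the paper, rewards are nonnegative. Our first contributions are guarantees that do not depend on the numbers of observations and actions.

1. We show that the worst-case gap of the linear relaxation has exponent $T$ without the valid inequalities and $\lfloor T/2\rfloor$ with them. The second exponent is optimal among all upper bounds on history-dependent policies.
2. We introduce a tractable upper bound on memoryless policies with gap at most $(n+1)^{T/3}$, together with a policy that achieves this ratio up to an arbitrarily small error.
3. For $T=2$, we give a randomized $O(n^{1/3})$-approximation.

We then prove lower bounds with exponent

$$\lambda_T=\frac{T-1}{4}+\frac{1-(-1/3)^{T-1}}{16},\qquad\text{so that}\quad \lambda_2=\tfrac13,\quad\lambda_3=\tfrac59 .$$

4. Our main contribution is that, under the randomized exponential time hypothesis, no polynomial-time algorithm achieves a ratio $n^{\lambda_T-\varepsilon}$ for any fixed $T\ge 2$ and $\varepsilon>0$. The hard instances have quasi-polynomially many actions. Under this hypothesis, the optimal exponent for two periods is thus exactly $1/3$, and for long horizons the exponent of Cohen and Parmentier can at best be halved.
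5. Without any hypothesis, each fixed level $d\ge T$ of the Sherali–Adams hierarchy has gap $n^{\lambda_T-o(1)}$ on instances with polynomially many actions.

Section 2 recalls the problem and its relaxations, and Section 3 determines their gaps. Section 4 introduces the new algorithms, and Section 5 states the lower bounds. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

## 2 POMDPs with memoryless policies

### 2.1 Background on POMDPs

A POMDP has finite state, observation and action spaces $\mathcal X_S,\mathcal X_O,\mathcal X_A$. We write $n=|\mathcal X_S|$. The initial state has distribution $p(s)$. At time $t\in[T]$, state $s$ emits observation $o$ with probability $p_t(o|s)$. Action $a$ then yields the expected reward $r_t(s,a)\ge0$ and leads to state $s'$ with probability $p_t(s'|s,a)$. All data are rational and listed explicitly.

A memoryless policy $\delta$ takes action $a$ with probability $\delta^t_{a|o}$ when it observes $o$ at time $t$. We denote its expected total reward by $V(\delta)$ and the optimal value by $z^*$, which we assume positive. Since $V$ is affine in each vector $\delta^t_{\cdot|o}$, any policy can be made deterministic in polynomial time without loss. We denote by $v^*_{\rm his}$ the optimal value of history-dependent policies.

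A *$\rho$-approximation* is a polynomial-time algorithm that returns a number in $[z^*/\rho,z^*]$ with probability at least $2/3$. A policy within a factor $\rho$ of the optimum provides such a number. So does an upper bound with gap at most $\rho$, after division by $\rho$.

**Remark 1.** We allow the data to depend on $t$. Storing the date in the state removes this dependence and multiplies $n$ by at most $T+1$. For fixed $T$, all our exponents therefore also hold for time-independent data.

### 2.2 The linear relaxations

We denote by $z^*_{\rm R}$ and $z^*_{\rm R^c}$ the values of the linear relaxation of the MILP of Cohen and Parmentier (2020), without and with their valid inequalities. Their Theorem 4 states that $z^*_{\rm R}$ is the optimal value when the state is observed, and that

$$z^*\le v^*_{\rm his}\le z^*_{\rm R^c}\le z^*_{\rm R}.$$

We need only the following part of the strengthened formulation. The variable $\mu^t_{sa}$ represents the law of $(S_t,A_t)$, and the objective is $\sum_{t,s,a}r_t(s,a)\mu^t_{sa}$. Nonnegative variables $\mu^t_{s'a'soa}$ represent the law of $(S_{t-1},A_{t-1},S_t,O_t,A_t)$ and satisfy

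$$\sum_{s',a',o}\mu^t_{s'a'soa}=\mu^t_{sa},\tag{1a}$$

$$\sum_a\mu^t_{s'a'soa}=p_t(o|s)\,p_{t-1}(s|s',a')\,\mu^{t-1}_{s'a'},\tag{1b}$$

$$\mu^t_{s'a'soa}=p_t(s|s',a',o)\sum_{\bar s}\mu^t_{s'a'\bar soa}.\tag{1c}$$

Here $p_t(s|s',a',o)$ is given by Bayes' rule. At $t=1$ we use a single dummy pair $(s',a')$, with $\mu^0=1$, $r_0=0$ and $p_0(s|s',a')=p(s)$.

## 3 Strength of the linear relaxations

**Theorem 1.** *Every POMDP with nonnegative rewards satisfies*

$$z^*_{\rm R}\le n^Tz^*\qquad\text{and}\qquad z^*_{\rm R^c}\le n^{\lfloor T/2\rfloor}z^*.$$

*For all $n\ge2$ and $T\ge1$, there is a POMDP with $z^*_{\rm R}=(n-1)^Tz^*$, and another with $v^*_{\rm his}=(n-1)^{\lfloor T/2\rfloor}z^*$.*

The valid inequalities thus take the square root of the worst-case gap. The second example shows that they already have the best exponent available to a bound on $v^*_{\rm his}$. In particular, the tighter bounds of Krale et al. (2025) cannot improve this exponent. If inequalities (1) are imposed only for $t\ge2$, the upper bound holds with $\lceil T/2\rceil$.

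## 4 Beyond the linear relaxations

### 4.1 An upper bound through entropy

To obtain a smaller exponent, we must use the fact that the policy is memoryless.

We first write the value as a sum of products. Add a state $\star$, which records that a reward has been collected, and let $N=n+1$. Fix an observation $o_0$. For $s,s'\in\mathcal X_S$, set

$$c^t_{soas'}=p_t(o|s)p_t(s'|s,a),\qquad c^t_{soa\star}=p_t(o|s)r_t(s,a),\qquad c^t_{\star o_0a\star}=1.$$

All other coefficients are zero. At $t=1$ we multiply the coefficients by $p(s)$, with $p(\star)=0$.

A *path* is a sequence $\omega=(s_1,o_1,a_1,\dots,s_T,o_T,a_T,s_{T+1})$ with $s_{T+1}=\star$. Its weight is

$$w_\delta(\omega)=\prod_{t=1}^T c^t_{s_to_ta_ts_{t+1}}\,\delta^t_{a_t|o_t}.$$

The paths that first enter $\star$ at time $t+1$ have total weight equal to the expected reward of period $t$. Hence $V(\delta)=\sum_\omega w_\delta(\omega)$.

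Consider the program

$$\Phi^*=\max_{\tau,\delta}\ \Phi(\tau,\delta),\qquad \Phi(\tau,\delta)=\sum_{t=1}^T\sum_{s,o,a,s'}\tau^t_{soas'}\ln\frac{c^t_{soas'}\delta^t_{a|o}}{\tau^t_{soas'}}.\tag{2}$$

Here $\delta$ is a memoryless policy, and each $\tau^t$ is a probability vector that vanishes where $c^t$ does. The $s'$-marginal of $\tau^t$ must equal the $s$-marginal of $\tau^{t+1}$, and $\tau^T$ must be supported on $s'=\star$. The objective is jointly concave.

Program (2) builds on the variational form of expected utility of Liu and Ihler (2012). We make that form concave by adding the entropies of the states.

Program (2) overestimates $\ln z^*$ when these entropies are large. To compensate, we use two quantities that underestimate $z^*$ in the same situation. For $\mathcal T\subseteq[T]$, let

$$C_{\mathcal T}=\max_\delta\ \max_{(\sigma_t)_{t\in\mathcal T}}\ \sum_{\omega\,:\ s_t=\sigma_t\ \forall t\in\mathcal T}w_\delta(\omega).$$

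Write $C_{\rm ev}$ and $C_{\rm od}$ when $\mathcal T$ is the set of even or odd times, and define

$$z_{\rm E}=\big(N\,e^{\Phi^*}C_{\rm ev}C_{\rm od}\big)^{1/3}.$$

**Theorem 2.** *Every POMDP with nonnegative rewards satisfies $z^*\le z_{\rm E}\le N^{T/3}z^*$. For every fixed $\eta>0$, one can compute in polynomial time $z_{\rm E}$ up to a factor $1+\eta$, and a memoryless policy of value at least $z_{\rm E}/\big((1+\eta)N^{T/3}\big)$.*

### 4.2 Two periods

For $T=2$, Theorem 2 gives the exponent $2/3$. This can be halved.

**Theorem 3.** *For $T=2$ and nonnegative rewards, a randomized polynomial-time algorithm returns a memoryless policy whose expected value is at least $z^*/(8N^{1/3})$.*

The value never exceeds $z^*$. Repeating the algorithm $O(N^{1/3})$ times therefore gives a $16N^{1/3}$-approximation.

The algorithm distinguishes two situations. If each observation is useful for only a few intermediate states, we assign each observation to one state. Otherwise, one observation and its optimal action reveal many useful states, and we can enumerate all such pairs.

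## 5 Lower bounds

### 5.1 From games to POMDPs

In a *free game*, two players receive independent uniform questions and answer without communicating. A predicate on the questions and answers decides whether they win. The value of the game is the largest probability of winning.

An *equality game of order $k$* is a free game with questions $i,j\in[k]$ and answers $a,b$ in a finite set $\Sigma$. It is specified by maps $f_{ij},g_{ij}:\Sigma\to[k]$, and the players win if $f_{ij}(a)=g_{ij}(b)$.

**Proposition 4.** *Let $\Gamma_1,\dots,\Gamma_{T-1}$ be equality games of orders $k_1,\dots,k_{T-1}$, and set $k_0=k_T=1$. One can build in polynomial time a POMDP with horizon $T$, deterministic observations and total reward in $\{0,1\}$, such that*

$$n\le1+\max_{t\in[T]}k_{t-1}^3k_t\qquad\text{and}\qquad z^*=\prod_{t=1}^{T-1}\operatorname{val}(\Gamma_t).$$

Each decision answers as the second player of one game and as the first player of the next. The state stores the two questions of the former game, one symbol to be compared, and the first question of the latter game. These four symbols explain the exponent $1/4$ per period. Only three are needed in the last period.

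To balance the periods, set $\gamma_T=0$ and $\gamma_{t-1}=(1-\gamma_t)/3$. Then

$$\gamma_t=\frac{1-(-1/3)^{T-t}}4,\qquad 3\gamma_{t-1}+\gamma_t=1,\qquad\sum_{t=1}^{T-1}\gamma_t=\lambda_T.\tag{3}$$

For $1\le t\le T-1$ we have $2/9\le\gamma_t\le1/3$.

### 5.2 A lower bound for all polynomial-time algorithms

The *randomized exponential time hypothesis* (rETH) states that, for some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$ (see Impagliazzo et al., 2001).

**Proposition 5.** *Given a 3-CNF formula with $m_0$ clauses, one can compute integers $m$ and $K$ with $m_0\le m\le m_0\log^{O(1)}m_0$ and $K=2^{\Theta(m^{1/10})}$, for which the following holds. For any $k\in[K^{1/5},K]$, a randomized algorithm builds in time $2^{O(m^{9/10})}$ an equality game of order $k$ with $2^{O(\log^9K)}$ answers. If the formula is satisfiable, the game has value $1$. Otherwise, with probability $1-o(1)$, its value is at most $k^{-1+o(1)}$.*

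An almost linear gap in the number of questions is due to Dinur and Manurangsi (2018). We also need the maps $f_{ij},g_{ij}$ to take only $k$ values. We achieve this by hashing, which requires $\log|\Sigma|=k^{o(1)}$. The statement of their theorem does not provide this bound, so we give a separate proof.

That proof uses birthday repetition (Aaronson et al., 2014), in a form based on partitions as in Babichenko et al. (2016). It also uses a multiplicative counterpart of the additive subsampling theorem of Aaronson et al.

**Theorem 6.** *Assume rETH, and fix $T\ge2$ and $\varepsilon>0$. There is no $n^{\lambda_T-\varepsilon}$-approximation for memoryless policies with horizon $T$. This holds even with deterministic observations, total reward in $\{0,1\}$, $|\mathcal X_O|\le n$ and $|\mathcal X_A|\le2^{O(\log^9n)}$.*

For fixed $T$, the value $v^*_{\rm his}$ can be computed in polynomial time by backward induction on histories. The difficulty in Theorem 6 therefore comes from the restriction to memoryless policies.

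**Remark 2.** A POMDP is a weakly coupled POMDP with one component and a vacuous linking constraint. In that case the values $z_{\rm LB}$, $z_{\rm IP}$, $z_{\rm UB}$ and $z_{\rm LR}$ of Cohen and Parmentier (2020) all equal $z^*$. Theorem 6 applies to each of them, including the Lagrangian bound.

### 5.3 A lower bound for lift-and-project relaxations

Call a pair $(t,o)$ a *cell*, so that a deterministic policy assigns an action to each cell. For $d\ge T$, level $d$ of the hierarchy of Sherali and Adams (1990) has a distribution $\nu_C$ on $\mathcal X_A^C$ for each set $C$ of at most $d$ cells. These distributions must be consistent under marginalization. The objective is the polynomial $V(\delta)$, in which each monomial is replaced by the corresponding probability. We denote the optimal value by $z^d_{\rm SA}$.

The distributions on the sets $\{(1,o_1),\dots,(t,o_t)\}$ define, by successive conditioning, a history-dependent policy with the same objective value. Hence $z^*\le z^d_{\rm SA}\le v^*_{\rm his}$, and this relaxation is at least as tight as $z^*_{\rm R^c}$.

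**Theorem 7.** *Fix $d\ge T\ge2$. For all large $n$, there is a POMDP with $n$ states, nonnegative rewards, $|\mathcal X_O|\le n$ and $|\mathcal X_A|\le n^d$, such that*

$$z^d_{\rm SA}=1\qquad\text{and}\qquad z^*=O\big(n^{-\lambda_T}\log^{T-1}n\big).$$

The construction uses randomly shifted Reed–Solomon codes. Random shifts of codes are a known source of integrality gaps (Bhaskara et al., 2012; Chlamtáč et al., 2017).

Table 1 gathers the results.

| Method | Worst-case exponent of $n$ |
|---|---|
| Linear relaxation | $T$ |
| Linear relaxation with inequalities (1) | $\lfloor T/2\rfloor$ |
| Any upper bound on $v^*_{\rm his}$ | at least $\lfloor T/2\rfloor$ |
| Entropy bound $z_{\rm E}$ | at most $T/3$ |
| Any fixed Sherali–Adams level | at least $\lambda_T$ |
| Best polynomial-time algorithm, under rETH | in $[\lambda_T,T/3]$, and $1/3$ if $T=2$ |

*Table 1: Ratios to $z^*$ for nonnegative rewards and fixed $T\ge2$.*

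## 6 Conclusion

With nonnegative rewards, the valid inequalities of Cohen and Parmentier halve the exponent of the integrality gap. No bound on history-dependent policies does better. Bounds specific to memoryless policies can reach $1/3$ per period, and under rETH they cannot go below $1/4$ per period on long horizons.

We have determined the optimal exponent only for two periods. Closing the interval $[\lambda_T,T/3]$ for $T\ge3$ is the main remaining question. We also do not know whether Theorem 6 holds when the number of actions is polynomial in $n$.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *SODA*, 2012.
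- N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- M. Charikar, M. Hajiaghayi, H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 2011.
- E. Chlamtáč, P. Manurangsi, D. Moshkovitz, A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. *SODA*, 2017.
- V. Cohen, A. Parmentier. Integer programming for weakly coupled stochastic dynamic programs with partial information. arXiv:2012.00645, 2020.
- V. Cohen, A. Parmentier. Future memories are not needed for large classes of POMDPs. arXiv:2205.02580, 2022.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
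- M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 2000.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- M. Krale, W. Koops, S. Junges, T. D. Simão, N. Jansen. Tighter value-function approximations for POMDPs. *AAMAS*, 2025.
- M. Langberg, Y. Rabani, C. Swamy. Approximation algorithms for graph homomorphism problems. *APPROX*, 2006.
- M. Littman. Memoryless policies: theoretical limitations and practical results. *SAB*, 1994.
- Q. Liu, A. Ihler. Belief propagation for structured decision making. *UAI*, 2012.
- C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
- D. Mauá, C. de Campos, M. Zaffalon. Solving limited memory influence diagrams. *JAIR*, 2012.
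- A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, J. Salmon. Integer programming on the junction tree polytope for influence diagrams. arXiv:1902.07039, 2019.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

## A Proofs of Section 3

*Proof of Theorem 1.* Consider a feasible solution of the strengthened relaxation. By (1b) and (1c), there are conditional distributions $\pi^t$ such that

$$\mu^t_{s'a'soa}=\mu^{t-1}_{s'a'}\,p_{t-1}(s|s',a')\,p_t(o|s)\,\pi^t(a|s',a',o).$$

Define $U_T=r_T$ and, for $0\le t<T$,

$$U_t(s,a)=r_t(s,a)+\sum_o\max_{a'}\sum_{s'}p_t(s'|s,a)\,p_{t+1}(o|s')\,U_{t+1}(s',a').\tag{4}$$

This is the recursion of the fast informed bound. Using (1a), we get

$$\sum_{s,a}\mu^{t+1}_{sa}U_{t+1}(s,a)\le\sum_{s,a}\mu^t_{sa}\big(U_t(s,a)-r_t(s,a)\big).$$

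Summing over $t$ gives $z^*_{\rm R^c}\le U_0$.

Let $\hat U_t(s)=\max_aU_t(s,a)$. Let $V_t(s)$ be the optimal memoryless value over periods $t,\dots,T$ when $S_t=s$, so that $V_0=z^*$. We prove by backward induction that

$$\hat U_t(s)\le n^{\lfloor(T-t)/2\rfloor}V_t(s).\tag{5}$$

For $t\in\{T-1,T\}$, the maximizers in (4) define a memoryless policy of value $\hat U_t(s)$.

Now let $t\le T-2$. Take an action $a$ attaining $\hat U_t(s)$, and let $\phi(o)$ attain the maximum in (4). Suppose that we start from $s$, play $a$, and then play $\phi(O_{t+1})$. Let $R$ be the expected reward of these two periods, and let $P$ be the law of $S_{t+2}$. Then

$$\hat U_t(s)\le R+\sum_{s''}P(s'')\hat U_{t+2}(s'').$$

For any $s''$, we may continue with the memoryless policy that is optimal from $s''$. As rewards are nonnegative, $V_t(s)\ge R+P(s'')V_{t+2}(s'')$. Averaging over the $n$ choices of $s''$ gives

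$$V_t(s)\ge R+\frac1n\sum_{s''}P(s'')V_{t+2}(s''),$$

and (5) follows. Taking $t=0$ proves the bound on $z^*_{\rm R^c}$.

If (1) is omitted at $t=1$, the relaxation has value at most $\sum_sp(s)\hat U_1(s)$. Since $z^*\ge\frac1n\sum_sp(s)V_1(s)$, inequality (5) gives the exponent $\lceil T/2\rceil$. The same averaging, applied at every period to the Bellman equation of the fully observed problem, gives $z^*_{\rm R}\le n^Tz^*$.

Both examples have states $[n-1]$ and an absorbing failure state. The total reward is $1$ if the system never fails and $0$ otherwise.

In the first example, a new uniform state is drawn at every period and is not observed. The system fails unless the action equals the state. Then $z^*_{\rm R}=1$ and $z^*=(n-1)^{-T}$.

In the second example, a new uniform state is drawn and observed at each odd period. It persists to the following even period, where it is not observed. The system then fails unless the action equals the state. Here $v^*_{\rm his}=1$ and $z^*=(n-1)^{-\lfloor T/2\rfloor}$. ∎

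## B Proofs of Section 4

*Proof of Theorem 2.* Let $(\tau,\delta)$ be feasible for (2), with a finite objective value. Let $\tau^t_s$ denote the $s$-marginal of $\tau^t$, and let $h_t$ be its entropy. The Markov distribution

$$Q_\tau(\omega)=\prod_{t=1}^T\tau^t_{s_to_ta_ts_{t+1}}\Big/\prod_{t=2}^T\tau^t_{s_t}$$

has marginals $\tau^t$. By Jensen's inequality,

$$\ln V(\delta)\ge\mathbb E_{Q_\tau}\Big[\ln\frac{w_\delta}{Q_\tau}\Big]=\Phi(\tau,\delta)-\sum_{t=2}^Th_t.\tag{6}$$

Since $h_t\le\ln N$, an optimal solution of (2) provides a policy of value at least $e^{\Phi^*}N^{-(T-1)}$. The policies attaining $C_{\rm ev}$ and $C_{\rm od}$ have values at least $C_{\rm ev}$ and $C_{\rm od}$. The best of these three policies has value at least the geometric mean of the three bounds, which is $z_{\rm E}N^{-T/3}$.

We now prove $z^*\le z_{\rm E}$. Let $\delta^*$ be optimal and set $Q^*=w_{\delta^*}/z^*$. The weight is a product of factors along a chain. Hence $Q^*=Q_{\tau^*}$, where $\tau^*$ consists of the marginals of $Q^*$, and (6) is an equality for $(\tau^*,\delta^*)$. With $h^*_t$ the corresponding entropies,

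$$e^{\Phi^*}\ge z^*\exp\Big(\sum_{t=2}^Th^*_t\Big).$$

A distribution of entropy $H$ has an atom of mass at least $e^{-H}$. Apply this to the law of $(S_t)_{t\in\mathcal T}$ under $Q^*$. By subadditivity of entropy,

$$C_{\mathcal T}\ge z^*\exp\Big(-\sum_{t\in\mathcal T}h^*_t\Big).$$

Multiplying the three inequalities gives $e^{\Phi^*}C_{\rm ev}C_{\rm od}\ge(z^*)^3e^{-h_1^*}\ge(z^*)^3/N$, as required.

It remains to compute these quantities. The fixed states in $C_{\rm ev}$ or $C_{\rm od}$, together with $s_{T+1}=\star$, split the sum into a product over blocks of at most two periods. Different blocks involve different decision rules.

A block with one period is optimized separately for each observation. A block with two periods starts from a fixed state. Its first rule therefore matters only through the induced distribution of the action, and a constant action is optimal. We enumerate this action and optimize the second rule separately for each observation. Dynamic programming over the fixed states then gives $C_{\rm ev}$ and $C_{\rm od}$.

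For (2), we may impose $\delta^t_{a|o}\ge\eta'/|\mathcal X_A|$. Mixing with the uniform policy shows that this costs at most $-T\ln(1-\eta')$. The objective is then concave, continuous and polynomially bounded on a rational polytope. The ellipsoid method maximizes it to any prescribed additive accuracy in polynomial time (Grötschel et al., 1988). ∎

*Proof of Theorem 3.* Write $i$ and $j$ for the observations at times 1 and 2. Define nonnegative vectors, indexed by the $N$ intermediate states, by

$$u_{ia}(s)=\sum_{s_1}c^1_{s_1ias},\qquad v_{jb}(s)=c^2_{sjb\star}.$$

A policy has value $\langle u,v\rangle$, where $u=\sum_{i,a}\delta^1_{a|i}u_{ia}$ and $v=\sum_{j,b}\delta^2_{b|j}v_{jb}$. Let $\mathcal U$ and $\mathcal V$ be the polytopes of such vectors. Delete the coordinates that vanish on all of $\mathcal U$ or on all of $\mathcal V$.

Let $\bar u$ maximize $\sum_s\ln u(s)$ on $\mathcal U$. The first-order optimality condition gives

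$$\sum_s\frac{u(s)}{\bar u(s)}\le N\qquad\text{for all }u\in\mathcal U.\tag{7}$$

Define $\bar v$ in the same way. The algorithm returns the best of the following policies.

**(A)** Pair $\bar u$ with its best response in $\mathcal V$, and $\bar v$ with its best response in $\mathcal U$. Let $A$ be the larger value.

**(B)** For each $u_{ia}\ne0$, let $\beta$ be the probability vector proportional to $u_{ia}/\bar u$. Maximize the concave function $\sum_s\sqrt{\beta(s)u(s)v(s)}$ on $\mathcal U\times\mathcal V$. Do the same for each $v_{jb}\neq0$, using $v_{jb}/\bar v$. Let $B$ be the best value $\langle u,v\rangle$ found. By Cauchy–Schwarz, $\sqrt B$ is at least the optimum of each of these programs.

**(C)** Let $\hat u_i(s)=\max_au_{ia}(s)$ and $\hat v_j(s)=\max_bv_{jb}(s)$. Over probability vectors $x_i$ and $y_j$, solve the linear program

$$\max\ \sum_{i,j,s}\hat u_i(s)\hat v_j(s)\min(x_{is},y_{js}).\tag{8}$$

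Draw independent standard exponential variables $E_s$. Assign $i$ to the state minimizing $E_s/x_{is}$, and $j$ to the state minimizing $E_s/y_{js}$. Each observation plays an action attaining $\hat u_i$ or $\hat v_j$ at its assigned state.

Step (C) is the rounding of Kleinberg and Tardos (2002), as used for maximization by Langberg et al. (2006), in the form of Buchbinder et al. (2013). If $x_{is},y_{js}>0$, both $i$ and $j$ are assigned to $s$ with probability

$$\Big(\sum_{s'}\max\Big(\frac{x_{is'}}{x_{is}},\frac{y_{js'}}{y_{js}}\Big)\Big)^{-1}\ge\Big(\frac1{x_{is}}+\frac1{y_{js}}\Big)^{-1}\ge\frac12\min(x_{is},y_{js}).$$

The expected value of (C) is thus at least half the optimum of (8).

For the analysis, fix an optimal deterministic policy. Let $u_i$ and $v_j$ be the vectors it selects, and let $u=\sum_iu_i$ and $v=\sum_jv_j$. Let $(I,S,J)$ have law

$$Q(i,s,j)=u_i(s)v_j(s)/z^*.$$

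Set $x_{is}=Q(s|i)$ and $y_{js}=Q(s|j)$, choosing them arbitrarily for observations of probability zero. Let $\theta=\frac43N^{-1/3}$.

*Case 1: the events $\{x_{IS}<\theta\}$ and $\{y_{JS}<\theta\}$ both have probability less than $2/5$.* The point $(x,y)$ has value at least $z^*\,\mathbb E[\min(x_{IS},y_{JS})]\ge z^*\theta/5$ in (8). Hence (C) has expected value at least $z^*/(7.5N^{1/3})$.

*Case 2: one of these events has probability at least $2/5$.* By symmetry, suppose that it is $\mathcal L=\{x_{IS}<\theta\}$. Define

$$m_i=\sum_s\frac{u_i(s)}{\bar u(s)},\qquad Y=\frac{\bar u(S)}{u(S)},\qquad Z=\frac{m_I}{Q(I)}.$$

We have $\mathbb E[Y]\le\langle\bar u,v\rangle/z^*\le A/z^*$. By (7), we also have $\mathbb E[Z]\le\sum_im_i\le N$.

For $Q(i)>0$, the vector $\beta_i=u_i/(m_i\bar u)$ is among those tried in (B). Whenever $x_{is}>0$, it satisfies

$$\beta_i(s)u(s)v(s)=z^*x_{is}\cdot\frac{u(s)}{\bar u(s)}\cdot\frac{Q(i)}{m_i}.$$

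Evaluate each of the corresponding programs at $(u,v)$, and average with weights $Q(i)$. This gives

$$\sqrt B\ge\sqrt{z^*}\,\mathbb E\big[(x_{IS}YZ)^{-1/2}\big]\ge\sqrt{z^*/\theta}\;\mathbb E\big[\mathbf 1_{\mathcal L}(YZ)^{-1/2}\big].$$

Hölder's inequality with exponents $2,4,4$ gives

$$Q(\mathcal L)\le\mathbb E\big[\mathbf 1_{\mathcal L}(YZ)^{-1/2}\big]^{1/2}\,\mathbb E[Y]^{1/4}\,\mathbb E[Z]^{1/4}.$$

Combining these bounds,

$$\max(A,B)\ge\sqrt{AB}\ge\frac{(2/5)^2z^*}{\sqrt{\theta N}}\ge\frac{z^*}{7.5N^{1/3}}.$$

The margin between $7.5$ and $8$ absorbs numerical errors. Indeed, the programs in (B) need only be solved to a small relative error. If $\bar u'$ maximizes $\sum_s\ln u(s)$ to additive error $\eta'$, then (7) shows that $\xi=\bar u'/\bar u$ satisfies $\sum_s(\xi_s-1-\ln\xi_s)\le\eta'$. Every $\xi_s$ is then close to $1$, so (7) holds for $\bar u'$ up to a factor close to $1$. ∎

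## C Proofs of Section 5

We use two Chernoff bounds for a binomial variable $X$ of mean $\mu$:

$$\mathbb P(X\le\mu/2)\le e^{-\mu/8},\qquad\mathbb P(X\ge x)\le2^{-x}\quad\text{for }x\ge6\mu.\tag{9}$$

### C.1 Chaining games

*Proof of Proposition 4.* Let $\Gamma_0$ and $\Gamma_T$ be games of order 1, which are always won. Denote the maps of $\Gamma_t$ by $f^t$ and $g^t$. The POMDP is as follows.

- At time $t$, the state is either an absorbing failure state or a tuple $(i_{t-1},j_{t-1},h_{t-1},i_t)\in[k_{t-1}]^3\times[k_t]$. Initially $i_1$ is uniform.
- The tuple emits the observation $(j_{t-1},i_t)$. The failure state emits a separate observation.
- An action is a pair $(b,a)$, consisting of an answer for $\Gamma_{t-1}$ and an answer for $\Gamma_t$. The system fails unless $g^{t-1}_{i_{t-1}j_{t-1}}(b)=h_{t-1}$.
- If this test is passed and $t<T$, then $j_t$ and $i_{t+1}$ are drawn uniformly and independently. The next state is $(i_t,j_t,f^t_{i_tj_t}(a),i_{t+1})$.
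- The only reward is $1$, received if the test at time $T$ is passed.

We reuse the same state and observation sets at all periods, and duplicate actions to obtain a common action set. Playing the games independently gives $z^*\ge\prod_t\operatorname{val}(\Gamma_t)$.

The converse needs an argument, because each answer may depend on a question from another game. Fix a deterministic policy that plays $(b_t(j,i),a_t(j,i))$ on observation $(j,i)$. Draw all the questions in advance. Let $\psi_t(j,i)$ be the probability that the first $t$ tests are passed, given $(j_{t-1},i_t)=(j,i)$. Then $\psi_1=1$ and

$$\psi_{t+1}(j',i')=\mathbb E_{j,i}\Big[\psi_t(j,i)\,\mathbf 1\big\{f^t_{ij'}(a_t(j,i))=g^t_{ij'}(b_{t+1}(j',i'))\big\}\Big].$$

With $\bar\psi_t(j)=\max_i\psi_t(j,i)$, it follows that

$$\bar\psi_{t+1}(j')\le\mathbb E_j\Big[\bar\psi_t(j)\,\max_b\,\mathbb P_i\big(f^t_{ij'}(a_t(j,i))=g^t_{ij'}(b)\big)\Big].$$

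For each fixed $j$, the map $i\mapsto a_t(j,i)$ is a strategy for the first player of $\Gamma_t$. The average over $j'$ of the maximum above is therefore at most $\operatorname{val}(\Gamma_t)$. Hence $\mathbb E[\bar\psi_{t+1}]\le\operatorname{val}(\Gamma_t)\,\mathbb E[\bar\psi_t]$, and the result follows by induction. ∎

### C.2 Subsampling a free game

**Lemma 8.** *Let $k\ge2$ and $\ell\ge\log_2k$ be integers. Let $F$ be a free game of value at most $\sigma>0$, with at most $2^\ell$ answers per player. Draw $k$ independent uniform questions $x_1,\dots,x_k$ for the first player. Let $F'$ be the game in which this player receives a uniform index $i\in[k]$ and answers question $x_i$. With probability at least $1-1/k$,*

$$\operatorname{val}(F')\le2^{O(\sqrt{\log k})}\big(\sigma+\ell^2/k\big).$$

*Proof.* Let $\operatorname{win}(x,y,a,b)\in\{0,1\}$ be the predicate of $F$. For a strategy $\mathbf b$ of the second player, set

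$$\phi_{\mathbf b}(x)=\max_a\ \mathbb E_y\big[\operatorname{win}(x,y,a,\mathbf b(y))\big].$$

Then $\mathbb E_x[\phi_{\mathbf b}(x)]\le\sigma$. For real $j\ge0$, let

$$W(j)=\max_{I\subseteq[k],\,|I|\le j}\ \max_{\mathbf b}\ \sum_{i\in I}\phi_{\mathbf b}(x_i).$$

We have $W(k)=k\operatorname{val}(F')$, $W(j)\le j$, and $W(j)=0$ for $j<1$.

A *sample* is a set $P\subseteq[k]$ together with answers $(a_i)_{i\in P}$. It induces the strategy that answers $y$ with the first maximizer of $b\mapsto\sum_{i\in P}\operatorname{win}(x_i,y,a_i,b)$. There are at most $2^{2\ell f}$ samples of size $f$.

*Step 1: an induced strategy succeeds on few indices.* Fix a sample of size $f$ and condition on $(x_i)_{i\in P}$. This fixes the induced strategy $\mathbf b$. By Markov's inequality, the probability that at least $j$ indices outside $P$ satisfy $\phi_{\mathbf b}(x_i)>2ek\sigma/j$ is at most

$$\binom kj\Big(\frac j{2ek}\Big)^j\le2^{-j}.$$

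Take a union bound over all samples and all integers $j\ge4\ell(f+1)$. The total probability is at most

$$\sum_{f\ge0}2^{2\ell f}\cdot2^{1-4\ell(f+1)}\le2^{2-4\ell}\le1/k.$$

Assume from now on that none of these events occurs.

For a given sample, remove $P$ and the $4\ell(f+1)$ other indices with the largest values $\phi_{\mathbf b}(x_i)$. This removes at most $5\ell(f+1)$ indices. The remaining values sum to at most $\Lambda=2ek\sigma(1+\ln k)$. Thus every strategy induced by a sample of size $f$ satisfies

$$\sum_{i=1}^k\phi_{\mathbf b}(x_i)\le W\big(5\ell(f+1)\big)+\Lambda.\tag{10}$$

*Step 2: a small sample induces a good strategy.* Take a set $I$ and answers $(a_i)_{i\in I}$ attaining $W(j)$. Define

$$\nu(y,b)=\sum_{i\in I}\operatorname{win}(x_i,y,a_i,b),\qquad\nu(y)=\max_b\nu(y,b),$$

so that $W(j)=\mathbb E_y[\nu(y)]$. Form a sample $P$ by keeping each element of $I$, with its answer, independently with probability $q\in(0,1)$.

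Fix $y$ with $\nu(y)\ge32\ell/q$. By (9), a best answer to $y$ wins against more than $q\nu(y)/2$ sampled indices, except with probability $e^{-4\ell}$. Each answer with $\nu(y,b)<\nu(y)/12$ wins against fewer than $q\nu(y)/2$, except with probability $2^{-16\ell}$. So the induced strategy satisfies $\nu(y,\mathbf b(y))\ge\nu(y)/12$ with probability at least $15/16$.

Moreover, $|P|\le2qj$ with probability at least $1/2$. Both events hold with probability at least $7/16$, and $\frac7{16}\cdot\frac1{12}>\frac1{28}$. Consequently,

$$\mathbb E_P\Big[\mathbf 1_{|P|\le2qj}\ \mathbb E_y\big[\nu(y,\mathbf b(y))\big]\Big]\ge\frac{W(j)-32\ell/q}{28}.$$

The inner expectation is at most $\sum_i\phi_{\mathbf b}(x_i)$. With (10), we obtain

$$W(j)\le32\ell/q+28\Lambda+28\,W\big(5\ell(2qj+1)\big).$$

*Step 3: iteration.* Let $D=2^{\sqrt{\log_2k}}$ and $q=1/(20\ell D)$. If $j\ge10\ell D$, then $5\ell(2qj+1)\le j/D$. Otherwise $W(j)\le10\ell D$. In both cases,

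$$W(j)\le640\ell^2D+28\Lambda+28\,W(j/D).$$

Starting from $j=k$, the argument falls below $1$ after $\lfloor\sqrt{\log_2k}\rfloor+1$ iterations. This gives $W(k)\le2^{O(\sqrt{\log k})}(\ell^2+k\sigma)$. ∎

### C.3 Hard equality games

A *projection game* is played on a bipartite graph. The players receive the endpoints of a uniform edge $e$, and they win if their labels satisfy $\pi_e(a)=b$ for a given map $\pi_e$. We use two published results.

- **Quasi-linear PCP** (Ben-Sasson and Sudan, 2008; Dinur, 2007). A 3-CNF formula with $m_0$ clauses can be transformed in polynomial time into a projection game $G$ with $m$ edges, where $m_0\le m\le m_0\log^{O(1)}m_0$. The game has no isolated vertex, bounded degree $\Delta$, and label sets of bounded size. Its value is $1$ if the formula is satisfiable, and at most an absolute constant less than $1$ otherwise.
- **Parallel repetition** (Raz, 1998). In the second case, there is a rational constant $c>0$ such that the $R$-fold repetition satisfies $\operatorname{val}(G^R)\le2^{-2cR}$ for all $R$.

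*Proof of Proposition 5.* Let $L=\lceil m^{1/5}\rceil$, $R=\lceil m^{1/10}\rceil$ and $K=2^{\lfloor cR\rfloor}$.

*Step 1: a free game of value at most $1/K$.* On each side of $G$, assign the vertices independently and uniformly to $L$ groups. The number of edges between two given groups has mean $m/L^2$. Its variance is at most $2\Delta m/L^2$, because edges with no common endpoint contribute independently.

By Chebyshev's inequality and a union bound, the following properties hold except with probability $O(L^4/m)=o(1)$:

- every pair of groups from opposite sides is joined by at least $2^{-c}m/L^2$ edges;
- every group has at most $2m/L$ vertices.

If they fail, output a trivial game of value $1$.

In the free game $F$, the questions are $x,y\in[L]^R$. For each coordinate, a player labels all the vertices of the indicated group. The players win if, in every coordinate, all edges between the two groups are satisfied. After padding, answers belong to a common set of size at most $2^\ell$, for an integer $\ell=\Theta(m^{9/10})$. The predicate has the form $f_{xy}(a)=g_{xy}(b)$: it compares the list of projected left labels with the list of right labels.

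If the formula is satisfiable, $F$ has value $1$. Otherwise, use a strategy for $F$ to play $G^R$. Each player computes the groups of its $R$ vertices and reads their labels from its answer in $F$. Every pair $(x,y)$ arises with probability at least $2^{-cR}L^{-2R}$. Therefore $\operatorname{val}(G^R)\ge2^{-cR}\operatorname{val}(F)$, and $\operatorname{val}(F)\le2^{-cR}\le1/K$.

*Step 2: $k$ questions per player.* Apply Lemma 8 to the first player, and then to the second player of the resulting game. A value of $1$ is preserved. In the unsatisfiable case, since $k\le K$, the value is at most $2^{O(\sqrt{\log k})}\ell^2/k$ with probability at least $1-2/k$.

*Step 3: $k$ symbols per comparison.* For each pair $(i,j)$, compose $f_{ij}$ and $g_{ij}$ with a common uniformly random map from the union of their ranges to $[k]$. Choose these maps independently. A value of $1$ is again preserved.

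For a fixed pair of strategies, each losing pair of questions becomes winning independently with probability $1/k$. By (9), the probability that at least $6k\ell$ pairs do so is at most $2^{-6k\ell}$. There are at most $2^{2k\ell}$ pairs of strategies. With probability $1-o(1)$, the value therefore increases by at most $6\ell/k$.

Finally, $\ell=O(\log^9K)=k^{o(1)}$, so the value in the unsatisfiable case is at most $k^{-1+o(1)}$. All tables can be written in time $2^{O(\ell)}$. ∎

*Proof of Theorem 6.* For $t\in[T-1]$, apply Proposition 5 with $k_t=\lfloor K^{\gamma_t}\rfloor$. Chain the resulting games by Proposition 4. By (3), we have $k_{t-1}^3k_t\le K$ for all $t\in[T]$. After adding unused states, we may take $n=K+1$. The POMDP has the stated form and is built in time $2^{O(m^{9/10})}$.

If the formula is satisfiable, $z^*=1$. Otherwise, with probability $1-o(1)$,

$$z^*\le\prod_{t=1}^{T-1}k_t^{-1+o(1)}=n^{-\lambda_T+o(1)}.$$

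An $n^{\lambda_T-\varepsilon}$-approximation, repeated a constant number of times, separates these cases for large formulas. It would decide satisfiability with bounded error in time $2^{O(m^{9/10})}=2^{o(m_0)}$, contradicting rETH. ∎

### C.4 Sherali–Adams gaps

*Proof of Theorem 7.* Let $k\ge\max(2,d)$ be a power of two, and identify $[k]$ with the field $\mathbb F_k$. Let $\Sigma$ be the set of polynomials over $\mathbb F_k$ of degree less than $d$. Draw independent uniform elements $\xi_{ij}\in\mathbb F_k$, and consider the equality game with constraints

$$a_i(j)=b_j(i)+\xi_{ij},\tag{11}$$

where $a_i,b_j\in\Sigma$ are the answers to questions $i$ and $j$.

For fixed strategies, the $k^2$ constraints hold independently with probability $1/k$. Let $\ell=d\log_2k$. By (9) and a union bound over the $2^{2k\ell}$ pairs of strategies, some choice of $\xi$ gives a game of value at most $6\ell/k$. Fix this choice.

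For sets $I,J\subseteq[k]$ of size at most $d$, consider the solutions of (11) restricted to $I\times J$. Adding one index to $I$ imposes $|J|\le d$ interpolation conditions on a new polynomial. Every solution therefore has exactly $k^{d-|J|}$ extensions. The same reasoning applies when an index is added to $J$. Hence the solution sets are nonempty, and the uniform distributions on them are consistent under marginalization.

For $t\in[T-1]$, let $k_t$ be the largest power of two not exceeding $(n-1)^{\gamma_t}$. Chain the corresponding games by Proposition 4, and add unused states to reach $n$. The bounds on $|\mathcal X_O|$ and $|\mathcal X_A|$ hold, and (3) gives

$$z^*\le\prod_{t=1}^{T-1}\frac{6d\log_2k_t}{k_t}=O\big(n^{-\lambda_T}\log^{T-1}n\big).$$

Now let $C$ be a set of at most $d$ cells. These cells involve at most $d$ questions for each player of each game. Independently for each game, draw a uniform solution of (11) on those questions. Assign to the cell $(t,(j,i))$ the answer to $j$ in $\Gamma_{t-1}$ and the answer to $i$ in $\Gamma_t$. Use fixed answers for the trivial games, and a fixed action on all other cells.

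This defines consistent distributions $\nu_C$. For every sequence of questions, the distribution on the corresponding $T$ cells passes all tests with probability $1$. The objective value is therefore $1$. Since $z^d_{\rm SA}\le v^*_{\rm his}\le1$, we conclude that $z^d_{\rm SA}=1$. ∎
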